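# A Short Proof of Lower Semicontinuity for Weakly Efficient Solutions, with an Application to Semivectorial Bilevel Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Tang, Huang and Yang gave conditions, built around a uniform gap assumption, under which the weakly efficient solution mapping of a parametric multiobjective program is lower semicontinuous. We give a short direct proof of their theorem from the definitions. It needs neither compactness of the solution set nor upper semicontinuity of the solution mapping. We keep their other hypotheses and assume that the objectives are upper semicontinuous. Continuity of the objectives is used but not listed in the original theorem, which is false without some such condition. For continuous objectives and a continuous, locally bounded feasible set mapping, a similar argument proves their theorem on efficient solutions. Their closed graph theorem for semivectorial bilevel programs then follows, also under fewer hypotheses.

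## 1. Introduction

In a semivectorial bilevel program, a leader minimizes a scalar function and a follower responds with a (weakly) efficient solution of a multiobjective program. Bonnel and Morgan [3] treated this model by penalization. Dempe, Gadhi and Zemkoho [4] derived optimality conditions, and Dempe and Mehlitz [5] compared the model with its scalar reformulation.

The main obstacle to stability is that the follower's solution mapping need not be lower semicontinuous. Tanino [12] obtained this property for efficient solutions under hypotheses that include injectivity of the objective. For weakly efficient solutions, it is known under compactness or coercivity conditions when the solution is unique [11, 13]. For scalar programs, Zhao [14] replaced uniqueness by a uniform gap condition, and Kien [8] weakened the accompanying hypotheses. Fang, Li and Teo [6] used a related condition for vector variational inequalities.

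Li, Tang, Huang and Yang [9] formulated a gap condition for multiobjective programs. Their main result, [9, Theorem 3.5], derives from it the lower semicontinuity of the weakly efficient solution mapping. Their proof, the only one we know, is by contradiction. It passes to Hausdorff lower semicontinuity by compactness, follows a moving sequence of solutions through nested complements of neighborhoods, and selects feasible points along a diagonal subsequence. It then identifies their limit by upper semicontinuity of the solution mapping.

The aim of this paper is to show that all four steps can be avoided. We fix one solution and one closed orthant strictly below its value. Under a small perturbation the weakly minimal values stay out of this orthant, and the gap condition then places a perturbed solution near the fixed one. No result of [9], and no other stability theorem, is used. One hypothesis has to be made explicit: the proof in [9] uses continuity of the objective, which the statement omits and which cannot simply be dropped (Example 2). Upper semicontinuity suffices for us.

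The ingredients are not new. The gap conditions, and their use to contradict efficiency, come from [9]. The persistence of approximate solutions under perturbation is a classical idea in scalar optimization [1]. Step (a) of the main proof is the familiar property of closed, locally bounded mappings [7]. Our contribution is the shorter argument and the removal of hypotheses that it allows.

Section 2 fixes the notation. Section 3 proves Theorems 3.5 and 3.6 of [9] in stronger forms. Section 4 does the same for the bilevel result [9, Theorem 4.9], and Section 5 concludes.

## 2. Preliminaries

For $a,b\in\mathbb R^p$, we write $a\preceq b$ if $a_i\le b_i$ for all $i$, and $a\prec b$ if $a_i<b_i$ for all $i$. The distance from $y$ to a set $A$ is $d(y,A)$, with $d(y,\emptyset)=+\infty$.

### 2.1. The multiobjective program

Let $f=(f_1,\dots,f_p):\mathbb R^m\times\mathbb R^n\to\mathbb R^p$, and let $K$ be a set-valued mapping from $\mathbb R^m$ to $\mathbb R^n$. Consider
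$$\min_y\ \{f(x,y)\mid y\in K(x)\}. \tag{1}$$
In [9] the set $K(x)$ is given by inequalities, but its description plays no role here.

A point $y\in K(x)$ is *weakly efficient* if no $u\in K(x)$ satisfies $f(x,u)\prec f(x,y)$. It is *efficient* if no $u\in K(x)$ satisfies both $f(x,u)\preceq f(x,y)$ and $f(x,u)\ne f(x,y)$. These points form the sets $WE(x)$ and $E(x)$, respectively. Their values form the sets
$$WM(x):=f(x,WE(x)),\qquad M(x):=f(x,E(x)).$$
Continuity and semicontinuity of $f$ at a point always refer to $(x,y)$ jointly.

### 2.2. Semicontinuity of set-valued mappings

We use the notions of Hogan [7], as [9] does.

**Definition 2.1.** At a point $\hat x$, a set-valued mapping $\Xi$ is

- *upper semicontinuous* (u.s.c.), or has a *closed graph*, if $x_k\to\hat x$, $y_k\in\Xi(x_k)$ and $y_k\to y$ imply $y\in\Xi(\hat x)$;
- *lower semicontinuous* (l.s.c.) if, whenever $x_k\to\hat x$ and $\hat y\in\Xi(\hat x)$, there are $y_k\in\Xi(x_k)$, for large $k$, with $y_k\to\hat y$;
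- *continuous* if it is both u.s.c. and l.s.c.;
- *locally bounded* if it maps some neighborhood of $\hat x$ into a bounded set.

**Remark 1.** Lower semicontinuity says exactly that $d(\hat y,\Xi(x))\to0$ as $x\to\hat x$, for each $\hat y\in\Xi(\hat x)$. To recover the sequence in the definition, choose $y_k\in\Xi(x_k)$ with $\|y_k-\hat y\|\le d(\hat y,\Xi(x_k))+1/k$. *Hausdorff* lower semicontinuity asks that the convergence be uniform in $\hat y$.

## 3. Lower semicontinuity of the solution mappings

We first recall the gap condition of [9] and the theorem to be proved.

**Assumption 3.1.** To each $\epsilon>0$ there correspond $\alpha\succ0$ and $\delta>0$ with the following property. If $\|x-\hat x\|<\delta$, $y\in K(x)$ and $d(y,WE(x))\ge\epsilon$, then some $z\in WM(x)$ satisfies $z+\alpha\preceq f(x,y)$.

The restriction $y\in K(x)$ is not written in [9]. Including it can only weaken the assumption, so our results cover both readings.

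**Theorem 3.1** ([9, Theorem 3.5], with the continuity of $f$ made explicit). *Let $f$ be continuous at each point of $\{\hat x\}\times K(\hat x)$. Suppose that, at $\hat x$, the mapping $K$ is l.s.c., Assumption 3.1 holds, $WM$ is u.s.c. and locally bounded, and $WE$ is u.s.c. with $WE(\hat x)$ compact. Then $WE$ is l.s.c. at $\hat x$.*

This is a special case of the next theorem.

**Theorem 3.2.** *Suppose that Assumption 3.1 holds at $\hat x$ and that*

1. *$K$ is l.s.c. at $\hat x$;*
2. *each $f_i$ is upper semicontinuous at each point of $\{\hat x\}\times WE(\hat x)$;*
3. *$WM$ is u.s.c. and locally bounded at $\hat x$.*

*Then $WE$ is l.s.c. at $\hat x$.*

*Proof.* Fix $\hat y\in WE(\hat x)$ and $\epsilon>0$, and take $\alpha\succ0$ from Assumption 3.1. Since $\hat y$ is weakly efficient, the closed orthant
$$Q:=\{z\in\mathbb R^p\mid z\preceq f(\hat x,\hat y)-\alpha/2\}$$
misses $WM(\hat x)$. For every $x$ close enough to $\hat x$, the following hold.

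(a) *$Q$ misses $WM(x)$.* Indeed, by condition 3, points $z_k\in Q\cap WM(x_k)$ with $x_k\to\hat x$ would have a cluster point in $Q\cap WM(\hat x)$.

(b) *Some $y\in K(x)$ satisfies $\|y-\hat y\|<\epsilon$ and $f(x,y)\preceq f(\hat x,\hat y)+\alpha/2$.* Indeed, both inequalities hold near $(\hat x,\hat y)$ by condition 2, and $d(\hat y,K(x))\to0$ by condition 1.

By (b), every $z$ with $z+\alpha\preceq f(x,y)$ lies in $Q$. By (a), no such $z$ lies in $WM(x)$. Assumption 3.1 therefore forces $d(y,WE(x))<\epsilon$, and so $d(\hat y,WE(x))<2\epsilon$. $\square$

**Remark 2.** The two hypotheses on $WE$ in Theorem 3.1 were not used. The next example shows that the route through Hausdorff lower semicontinuity cannot give Theorem 3.2.

**Example 1.** For $x\in\mathbb R$, let $K(x)=\mathbb R^2$ and
$$f(x,y)=(|s|,\,|s-1|),\qquad s:=y_1-xy_2 .$$
Then $WE(x)$ is the strip $\{0\le s\le1\}$, and $WM(x)$ is the segment from $(0,1)$ to $(1,0)$. If $d(y,WE(x))\ge\epsilon$, then $r:=d(s,[0,1])\ge\epsilon$, and $f(x,y)$ equals $(r,1+r)$ or $(1+r,r)$. So Assumption 3.1 holds with $\alpha=(\epsilon,\epsilon)$, and Theorem 3.2 applies at $\hat x=0$.

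However, $WE$ is not Hausdorff l.s.c. at $0$. The points $(0,\lambda)$ lie in $WE(0)$, and for each $x\neq0$ their distance from $WE(x)$ is unbounded in $\lambda$.

The following example shows that condition 2 cannot be omitted, even if all the hypotheses listed in [9] are kept.

**Example 2.** Let $m=n=p=1$ and $K(x)=[-1,1]$, and put
$$f(0,y)=\max\{|y|-1,0\},\qquad f(x,y)=|y|\quad(x\ne0).$$
Then $WM(x)=\{0\}$ for all $x$, while $WE(0)=[-1,1]$ and $WE(x)=\{0\}$ for $x\ne0$. We have $f(x,y)=d(y,WE(x))$ for all real $x$ and $y$. Hence Assumption 3.1 holds with $\alpha=\epsilon$, with or without the restriction $y\in K(x)$. Every hypothesis of Theorem 3.1 except the continuity of $f$ holds at $\hat x=0$, yet $WE$ is not l.s.c. there.

For efficient solutions, the gap condition of [9] allows $\alpha$ to have zero components.

**Assumption 3.2.** To each $\epsilon>0$ there correspond $\alpha\succeq0$, $\alpha\ne0$, and $\delta>0$ with the following property. If $\|x-\hat x\|<\delta$, $y\in K(x)$ and $d(y,E(x))\ge\epsilon$, then some $z\in M(x)$ satisfies $z+\alpha\preceq f(x,y)$.

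The margin $\alpha/2$ is no longer available in every coordinate. Local boundedness of $K$ takes its place.

**Theorem 3.3.** *Let $K$ be continuous and locally bounded at $\hat x$, and let $f$ be continuous at each point of $\{\hat x\}\times K(\hat x)$.*

(a) *If Assumption 3.2 holds at $\hat x$, then $E$ is l.s.c. at $\hat x$.*

(b) *If Assumption 3.1 holds at $\hat x$, then $WE$ is l.s.c. at $\hat x$.*

*Proof.* (a) Fix $\hat y\in E(\hat x)$ and $\epsilon>0$, and take $\alpha$ from Assumption 3.2. For all $(x,y)$ near $(\hat x,\hat y)$,
$$\text{no } u\in K(x) \text{ satisfies } f(x,u)+\alpha\preceq f(x,y). \tag{2}$$
Otherwise there are $(x_k,y_k)\to(\hat x,\hat y)$ and $u_k\in K(x_k)$ satisfying the inequality. The points $u_k$ have a cluster point $u\in K(\hat x)$, and $f(\hat x,u)+\alpha\preceq f(\hat x,\hat y)$. This is impossible because $\hat y$ is efficient.

Since $K$ is l.s.c., for every $x$ near $\hat x$ some $y\in K(x)$ satisfies (2) and $\|y-\hat y\|<\epsilon$. As $M(x)\subset f(x,K(x))$, Assumption 3.2 forces $d(y,E(x))<\epsilon$. Hence $d(\hat y,E(x))<2\epsilon$.

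(b) Use the same argument with $WE$, $WM$ and Assumption 3.1. Now $\alpha\succ0$, so the limiting inequality contradicts weak efficiency. $\square$

**Remark 3.** Part (a) is [9, Theorem 3.6] without the hypotheses that $M(\hat x)=WM(\hat x)$ and that $E(\hat x)$ is compact. The two upper semicontinuity theorems of Tanino [12] used in the original proof are not needed.

**Example 3.** Let $K(x)=[x,x+1]\times[0,1]$ and $f(x,y)=(y_1-x,0)$. Then $E(x)=\{x\}\times[0,1]$, and Assumption 3.2 holds with $\alpha=(\epsilon,0)$. Theorem 3.3(a) applies, although $M(x)=\{(0,0)\}$ differs from $WM(x)=[0,1]\times\{0\}$ and $f(x,\cdot)$ is not injective on $K(x)$.

## 4. Stability of the bilevel program

Let $U\subset\mathbb R^m$ be nonempty and compact, and let $t\in T\subset\mathbb R^r$ be a parameter. Consider
$$\min_{x\in U}\ \min_{y\in\psi(t,x)}F(t,x,y).$$
Here $F$ is real-valued, and $\psi$ is the mapping $E$ or $WE$ of the lower-level program $\min_y\{f(t,x,y)\mid y\in K(t,x)\}$. The proofs of Section 3 apply unchanged with the parameter $(t,x)\in T\times\mathbb R^m$. Define
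$$\eta(t,x):=\inf_{y\in\psi(t,x)}F(t,x,y),\qquad \theta(t):=\inf_{x\in U}\eta(t,x),$$
$$\Omega(t):=\{x\in U\mid\eta(t,x)\le\theta(t)\}.$$
The functions $\eta$ and $\theta$ take values in $[-\infty,+\infty]$, with $\inf\emptyset=+\infty$.

What remains is the standard argument of Berge's maximum theorem [2]; see [10] for its use in bilevel problems. We include it for completeness.

### 4.1. Continuity of the value functions

**Theorem 4.1.** *Fix $\hat t\in T$, and suppose that for every $\hat x\in U$:*

1. *$K$ is continuous and locally bounded at $(\hat t,\hat x)$;*
2. *$f$ and $F$ are continuous at each point of $\{(\hat t,\hat x)\}\times K(\hat t,\hat x)$;*
3. *either $\psi=WE$ and Assumption 3.1 holds at $(\hat t,\hat x)$, or $\psi=E$, Assumption 3.2 holds at $(\hat t,\hat x)$ and $M(\hat t,\hat x)=WM(\hat t,\hat x)$.*

*Then $\eta$ is continuous at each point of $\{\hat t\}\times U$, and $\theta$ is continuous at $\hat t$.*

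*Proof.* Let $(t_k,x_k)\to(\hat t,\hat x)$ with $\hat x\in U$. By Theorem 3.3, each $\hat y\in\psi(\hat t,\hat x)$ is a limit of points of $\psi(t_k,x_k)$, so $\limsup_k\eta(t_k,x_k)\le F(\hat t,\hat x,\hat y)$. Taking the infimum over $\hat y$ shows that $\eta$ is upper semicontinuous at $(\hat t,\hat x)$.

Now let $c>\liminf_k\eta(t_k,x_k)$ be real. Along a subsequence, there are $y_k\in\psi(t_k,x_k)$ with $F(t_k,x_k,y_k)<c$ and $y_k\to\hat y\in K(\hat t,\hat x)$. Suppose that some $u\in K(\hat t,\hat x)$ satisfies $f(\hat t,\hat x,u)\prec f(\hat t,\hat x,\hat y)$. Choosing $u_k\in K(t_k,x_k)$ with $u_k\to u$ gives $f(t_k,x_k,u_k)\prec f(t_k,x_k,y_k)$ for large $k$, which is impossible. Thus $\hat y\in WE(\hat t,\hat x)$, and this set equals $\psi(\hat t,\hat x)$ by condition 3. Hence $\eta(\hat t,\hat x)\le F(\hat t,\hat x,\hat y)\le c$, and $\eta$ is lower semicontinuous at $(\hat t,\hat x)$.

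The function $\theta$ is upper semicontinuous at $\hat t$, being an infimum of functions continuous there. If $t_k\to\hat t$ and $\theta(t_k)<c$, choose $x_k\in U$ with $\eta(t_k,x_k)<c$. A cluster point $\hat x\in U$ satisfies $\theta(\hat t)\le\eta(\hat t,\hat x)\le c$. So $\theta$ is also lower semicontinuous at $\hat t$. $\square$

### 4.2. Existence and stability of upper-level solutions

**Theorem 4.2.** *Under the hypotheses of Theorem 4.1, $\Omega(\hat t)$ is nonempty and $\Omega$ has a closed graph at $\hat t$.*

*Proof.* The continuous function $\eta(\hat t,\cdot)$ attains its infimum on the compact set $U$. If $t_k\to\hat t$, $x_k\in\Omega(t_k)$ and $x_k\to\hat x$, then $\hat x\in U$ and
$$\eta(\hat t,\hat x)=\lim_k\eta(t_k,x_k)\le\lim_k\theta(t_k)=\theta(\hat t).\qquad\square$$

**Remark 4.** The case $\psi=WE$ contains [9, Theorem 4.9], since uniform compactness and local boundedness coincide in $\mathbb R^n$. That theorem also assumes that $K$ has closed values nearby, that $WM$ is u.s.c. and locally bounded, and that $WE(\hat t,\hat x)$ is compact. None of these has to be assumed here.

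## 5. Conclusions

The main theorem of [9] follows from keeping one fixed orthant away from the weakly minimal values. For upper semicontinuous objectives, this argument makes both hypotheses on the solution mapping unnecessary. A variant handles efficient solutions and yields the closed graph theorem for the bilevel program. Lower semicontinuity of the upper-level solution mapping, raised as a question in [9], is not addressed here.
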